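# Spark under Random 2-D Fourier Sampling on a Prime Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, to first order, the spark of a random set of rows of the 2-D DFT matrix for $p\times p$ images, $p$ prime. Suppose each frequency is retained independently with the same probability, and the expected number $m$ of samples tends to infinity. Then with probability tending to one the spark is $(1+o(1))\,p(\lambda+1-e^{-m/p})$, where $\lambda$ is the smallest number of samples on a line of $\mathbb F_p^2$. Thus the spark is asymptotically full when $m=o(p)$ or $m/(p\log p)\to\infty$, and loses at least a constant factor in between. We also show that for every prime $p$ and every $k\le p^2$, some $O(k)$ rows have spark greater than $k$.**

***Index Terms*—Spark, compressed sensing, two dimensional Fourier sampling, Chebotarëv's theorem, sharp threshold**

## I. Introduction

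The spark of a matrix is the size of its smallest linearly dependent set of columns. A matrix with $m$ rows and more than $m$ columns has spark at most $m+1$, and has *full spark* when equality holds. It distinguishes all $k$-sparse vectors exactly when its spark exceeds $2k$ [2].

By Chebotarëv's theorem, every set of rows of a 1-D DFT matrix of prime order has full spark. Biswas, Dasgupta, Jacob and Mudumbai [1] found that two dimensions behave differently. A line of integer slope in frequency space gives spark two, and a rectangular grid does no better than its 1-D factors. They regain full spark by taking samples off the integer grid.

We ask whether these failures are typical. *How much spark does an ordinary sampling pattern lose by staying on the grid, and what causes the loss?*

For a prime side $p$ we show that, to first order, lines account for all of it. Let $S$ contain each point of $\mathbb F_p^2$ independently with probability $m/p^2$, and let $\lambda(S)$ be the least number of points of $S$ on an affine line. If $m\to\infty$, then with probability tending to one,

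$$\operatorname{spark}(S)=(1+o(1))\;p\left(\lambda(S)+1-e^{-m/p}\right).\tag{I.1}$$

The spark is therefore asymptotic to $m$ while $m=o(p)$. It stalls at about $p$ for $p\ll m\le cp\log p$, for any fixed $c<2$. It is again asymptotic to $m$ once $m\gg p\log p$. In the two outer ranges, $(2+o(1))k$ random samples determine every $k$-sparse image, and $2k$ are necessary. In the middle range, adding whole lines to a random pattern restores a spark proportional to the number of samples.

Section II reviews earlier work and Section III collects preliminaries. Section IV replaces the possible supports by a much smaller family of spaces of polynomials. Section V treats $m=O(p)$ and gives the patterns with $O(k)$ rows. Section VI proves a threshold theorem for the polynomial spaces, and Section VII completes the proof of (I.1). Section VIII concludes.

## II. Background

Full spark in one dimension is studied in [3]. Vanishing minors for other groups are studied in [4], and uncertainty inequalities for $\mathbb F_p^2$ in [5].

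The general guarantees known to us for all $k$-sparse images carry logarithmic factors. A hyperbolic cross of $O(k\log k)$ frequencies suffices [6]. So do $O(k\log^2k\log p)$ random frequencies, by the restricted isometry property [7]. Such factors cannot be removed for every group: for Hadamard matrices of order $n$, and a wide range of $k$, order $k\log k\log(n/k)$ random rows are needed to exclude $k$-sparse null vectors [8]. Linear sample counts are known when the signal or its support is random [9], [10]. In contrast, (I.1) holds for all supports simultaneously and identifies the leading constant.

Several ideas below come from elsewhere. Expansion in powers of $\omega-1$, with $\omega$ a $p$-th root of unity, underlies proofs of Chebotarëv's theorem [11]. Li [12] uses the first nonzero term of this expansion for signals supported on a parabola. The space in Lemma 4.2 is a finite field version of the least interpolation space of de Boor and Ron [13]. Combining symmetry, sharp thresholds and the derivative of the expected rank is the method of Kudekar et al. [14] for erasure channels. We need an additional argument because our sampling density may be barely larger than $1/p$. Lemma 7.1 is a Cayley–Bacharach argument [18], and Lemma 7.2 imitates Holmgren's uniqueness theorem.

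## III. Notation and Preliminaries

Let $\Omega=\mathbb F_p^2$ and let $\omega$ be a primitive complex $p$-th root of unity. For $S\subset\Omega$, $\operatorname{spark}(S)$ is the spark of the matrix $(\omega^{\xi^\top n})_{\xi\in S,\,n\in\Omega}$. We set it to $p^2+1$ if $S=\Omega$.

The random set $S_t$ contains each point independently with probability $t$. We write
$$q=m/p^2,\qquad \mu=m/p,\qquad F(i)=\Pr[\operatorname{Bin}(p,q)\le i].$$
Limits are taken as $p\to\infty$, and *whp* means with probability tending to one. We pass to subsequences freely. For a space $U$ of functions on $\Omega$, $U[A]$ is the subspace vanishing on $A$.

**Lemma 3.1:** We have $\operatorname{spark}(S)\le p(\lambda(S)+1)$. If $\xi_1$ takes only $r<p$ values on $S$, then $\operatorname{spark}(S)\le r+1$.

*Proof:* The product of $\omega^{\xi_1}-\omega^c$ over $r<p$ values of $c$ is a nonzero combination of at most $r+1$ characters. This proves the second claim. For the first we may assume that $\lambda(S)<p$ and, after a linear change of coordinates, that the least sampled line is horizontal. Multiply the indicator of that line, a combination of $p$ characters, by the product vanishing at its $\lambda(S)$ samples. ∎

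**Lemma 3.2:** If $q\to0$ and $p^2F(i)\to\infty$, then $\lambda(S_q)\le i$ whp. In particular, $\lambda(S_q)=0$ whp if $\mu\le c\log p$ with $c<2$ fixed.

*Proof:* Two lines share at most one point, so both have at most $i$ samples with probability at most $F(i)^2/(1-q)$. Apply Chebyshev's inequality to the number of such lines. ∎

**Lemma 3.3:** Let $U$ be a space of functions supported in $C\subset\Omega$. Suppose $\dim U\le u\le\nu$ and $q|C|\le\nu$. The probability that $U[S_q]$ contains a function with at least $w$ nonzero values is at most $(e\nu/u)^ue^{-qw}$.

*Proof:* Some $B\subset S_q\cap C$ with $|B|\le u$ has $U[B]=U[S_q]$. The event forces $S_q$ to miss the joint support of $U[B]$, which has at least $w$ points and is disjoint from $B$. Summing over $B$ gives at most $e^{-qw}\sum_{j\le u}\nu^j/j!$. ∎

We use the following known results.

**Theorem 3.1 (Bourgain [15]; see [16, §10.5]):** For $K,\epsilon_1>0$ there are $b,\delta>0$ with the following property. Let $\phi$ be a $\{0,1\}$-valued function of independent, identically distributed bits $x_i$, with $\epsilon_1\le E\phi\le1-\epsilon_1$ and $\sum_iE\operatorname{Var}_{x_i}\phi\le K$. Then with probability at least $\delta$ there is a set $A$ of at most $b$ indices with $|E[\phi\mid x_A]-E\phi|\ge\delta$.

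**Theorem 3.2 (Stöhr and Voloch [17]):** An irreducible polynomial in $\mathbb F_p[x,y]$ of degree $r$, with $1<r<p$, has at most $r(p+r-1)/2$ zeros in $\Omega$.

If the polynomial is not absolutely irreducible, this already follows from Bézout's bound $r^2$. We also recall that the common zeros of coprime polynomials of degrees $r$ and $j$ impose independent conditions on polynomials of degree at most $r+j-2$ [18].

## IV. Reduction to Spaces of Polynomials

Let $\mathcal P$ consist of the polynomials in $\mathbb F_p[x,y]$ of degree less than $p$ in each variable. We identify them with the functions $\Omega\to\mathbb F_p$. Call a subspace $V\subset\mathcal P$ *admissible* if it is spanned by homogeneous polynomials and closed under $\partial_x$ and $\partial_y$. Such a space is invariant under dilations and, by Taylor's formula, under translations.

The ring $R=\mathbb F_p[X_1,X_2]$ acts on $\mathcal P$ by differentiation. The pairing $(g,G)\mapsto(g(\partial)G)(0)$ between $R/(X_1^p,X_2^p)$ and $\mathcal P$ is perfect. Hence admissible spaces $V$ correspond to homogeneous ideals $I=V^\perp$ containing $X_1^p$ and $X_2^p$. With subscripts denoting homogeneous parts, put $h_j=\dim V_j=j+1-\dim I_j$.

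**Lemma 4.1:** Let $V$ be admissible with $\dim V\le k$, and let $s_0$ be the least degree of a nonzero form in $I$.

(i) We have $s_0\le\sqrt{2k}$ and $s_0\ge h_{s_0}\ge h_{s_0+1}\ge\cdots$. Further, $h_j=0$ for $j\ge p+s_0-1$.

(ii) If $j\ge s_0$ and $h_{j+1}=h_j$, there is a nonzero form $g$ of degree $h_j$ such that $\deg g(\partial)G<j$ for all $G\in V$.

(iii) If $x^iy^j$ is the lexicographic leading monomial of the top homogeneous part of $G\in V$, then $(i+1)(j+1)\le k$. In particular $\deg G\le p-2+k/p$.

*Proof:* As $h_j=j+1$ for $j<s_0$, we have $s_0(s_0+1)/2\le k$. For $j\ge s_0$, dehomogenize $I_j$ to a space $E$ of polynomials in $t$, of dimension $r\ge1$. Comparing degrees gives $\dim(E+tE)\ge r+1$, so $h_{j+1}\le h_j$.

If equality holds, $(E+tE)/E$ has dimension one. Each of the successive conditions $tg\in E,\dots,t^{r-1}g\in E$ on $g\in E$ then costs at most one dimension. A nonzero solution gives, after homogenizing, $I_j=gR_{r-1}$ with $\deg g=h_j$. Thus $g(\partial)$ kills $V_i$ for all $i\ge j$, which proves (ii).

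Extend scalars to $\overline{\mathbb F}_p$ and let $\mathfrak m=(X_1,X_2)$. The ideal $(X_1^p,X_2^p)$ contains the $p$-th power of every linear form. So $\mathfrak m^p\subset\ell\,\mathfrak m^{p-1}+(X_1^p,X_2^p)$ for each nonzero linear form $\ell$. Applying this to the factors of a nonzero form in $I_{s_0}$ gives $\mathfrak m^{p+s_0-1}\subset I$, completing (i).

For (iii), the derivatives of the top part of $G$ of orders $(i',j')\le(i,j)$ have distinct leading monomials. Finally, $(i+1)(j+1)\ge p(i+j+2-p)$ because $i,j<p$. ∎

**Lemma 4.2:** For every $T\subset\Omega$ there is an admissible space $\mathcal V(T)$ of dimension $|T|$ with the following property. If $\mathcal V(T)[S]=0$, then the columns of $(\omega^{\xi^\top n})_{\xi\in S}$ indexed by $n\in T$ are linearly independent.

*Proof:* For $\alpha\in\{0,\dots,p-1\}^2$ and a function $f$ on $T$, put
$$M_\alpha(f)=\sum_nf(n)\binom{n_1}{\alpha_1}\binom{n_2}{\alpha_2}.$$
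These moments determine $f$. For nonzero $u:T\to\mathbb F_p$, let $\operatorname{in}(u)$ be the lowest nonzero homogeneous part of $\sum_\alpha M_\alpha(u)x^{\alpha_1}y^{\alpha_2}$. These forms span a space $\mathcal V(T)$ of dimension $|T|$.

If $\operatorname{in}(u)$ has degree $j$, all lower moments vanish. So $M_\alpha(u)=\sum_nu(n)n^\alpha/\alpha!$ for $|\alpha|=j$. It follows, using $n_1^p=n_1$, that $n_1u$ has no nonzero moments of degree below $j-1$, and that its part of degree $j-1$ is $\partial_x\operatorname{in}(u)$. The same holds for $n_2u$ and $\partial_y$. Hence $\mathcal V(T)$ is admissible.

Let $\varpi=\omega-1$. The localization of $\mathbb Z[\omega]$ at $\varpi$ has residue field $\mathbb F_p$, and $p$ has valuation $p-1$ there. Further, $[\xi_i]=(\omega^{\xi_i}-1)/\varpi$ reduces to $\xi_i$. The binomial theorem gives
$$\hat f(\xi):=\sum_nf(n)\omega^{\xi^\top n}=\sum_\alpha\varpi^{|\alpha|}M_\alpha(f)[\xi_1]^{\alpha_1}[\xi_2]^{\alpha_2}.\tag{IV.1}$$

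Take $s_0$ as in Lemma 4.1. The space $\mathcal V(T)$ contains all forms of degree below $s_0$. So the map $f\mapsto(M_\alpha(f))_{|\alpha|<s_0}$ is onto modulo $p$, and hence onto over $\mathbb Z_{(p)}$. Consequently each $u$, with $j=\deg\operatorname{in}(u)$, has a lift $f:T\to\mathbb Z_{(p)}$ whose moments of degree below $\min(s_0,j)$ are exactly zero.

The terms of (IV.1) with $s_0\le|\alpha|<j$ have valuation at least $s_0+p-1$, which exceeds $j$ by Lemma 4.1(i). Thus $\varpi^{-j}\hat f$ is integral and reduces to $\operatorname{in}(u)$.

Lift a basis of $\mathcal V(T)$ in this way. If $\mathcal V(T)[S]=0$, the resulting $|T|$ transforms have on $S$ a minor of order $|T|$ that is nonzero modulo $\varpi$. They are therefore independent over $\mathbb C$. ∎

There are $\binom{p^2}{k}$ supports of size $k$, too many for a sharp union bound. The next lemma reduces their number.

**Lemma 4.3:** For $0<\epsilon\le1$ and $k\ge2$ there is a family $\mathcal F$ of admissible spaces, each of dimension at most $(1+\epsilon)k$, such that
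$$\log|\mathcal F|\le C_\epsilon\sqrt k\,\log k\,\log p$$
and every admissible space of dimension at most $k$ lies in a member of $\mathcal F$.

*Proof:* Let $V=I^\perp$ have dimension at most $k$. The standard monomials of $I$, those that are not lexicographic leading monomials of its elements, form a Young diagram with at most $k$ cells. There are $e^{O(\sqrt k)}$ such diagrams.

Set $\alpha_0=0$ and $\alpha_{i+1}=\lfloor(1+\epsilon)\alpha_i\rfloor+1$, stopping at the first term that is at least $k$. This takes $O_\epsilon(\log k)$ steps. Let $b_i$ be least such that $X_1^{\alpha_i}X_2^{b_i}$ is not standard. Let $g_i\in I$ be this monomial minus a combination of standard monomials of the same degree. By Lemma 4.1(i), each $g_i$ has at most $p^{\sqrt{2k}}$ possibilities given the diagram.

Let $J\subset I$ be generated by the $g_i$, $X_1^p$ and $X_2^p$. A row of length $r$ in the diagram of $I$ has, in the diagram of $J$, length at most the least $\alpha_i\ge r$. This is at most $(1+\epsilon)r$. Thus $V\subset J^\perp$ and $\dim J^\perp\le(1+\epsilon)k$. Take $\mathcal F$ to consist of these spaces $J^\perp$. ∎

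## V. Spark with Few Samples and with Added Lines

**Theorem 5.1:** If $m\to\infty$ and $\mu=O(1)$, then whp $\operatorname{spark}(S_q)=(1+o(1))\,p(1-e^{-\mu})$.

*Proof:* The number of values of $\xi_1$ on $S_q$ is $\operatorname{Bin}(p,1-(1-q)^p)$. So Lemma 3.1 gives the upper bound.

Fix a small $\epsilon>0$, and put $m'=\lfloor(1-\epsilon)m\rfloor$ and $D=p(1-e^{-m'/p})$. We can couple $S_q$ so that whp it contains $m'$ independent uniform points. Take $\mathcal F$ from Lemma 4.3 with $k=\lfloor(1-2\epsilon)D\rfloor$. Its members have dimension at most $(1-\epsilon)D$.

The degrees occurring in $V\in\mathcal F$ form an initial interval. So a nonzero subspace of codimension $i$ in $V$ contains a nonzero polynomial of degree at most $i$, which has at most $ip$ zeros. Requiring vanishing at one more uniform point therefore raises the codimension with probability at least $1-i/p$.

It follows that some nonzero element of $V$ vanishes at all $m'$ points with probability at most $\Pr[Z<(1-\epsilon)D]$. Here $Z$ is the number of distinct outcomes in $m'$ uniform draws from $p$ symbols. If $\mu$ is bounded below, this probability is at most $e^{-cp}$ for some $c>0$, by the bounded differences inequality and $EZ\ge D$. If $\mu\to0$, the event requires $\epsilon m'$ repetitions and has probability at most $2^m\mu^{\epsilon m'}$.

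Both bounds are $o(1/|\mathcal F|)$; for the second, use $\log p=\log m+\log(1/\mu)$. Lemma 4.2 now gives $\operatorname{spark}(S_q)>k$ whp. ∎

**Theorem 5.2:** There is an absolute constant $C$ such that, for every prime $p$ and $1\le k\le p^2$, some $S$ with $|S|\le Ck$ has $\operatorname{spark}(S)>k$. On the other hand, $\operatorname{spark}(S)>p$ requires $|S|\ge2p-1$.

*Proof:* If $k>p^2/30$, take $S=\Omega$. For bounded $k$, take the square grid of side $\min(k,p)$ and apply [1, Theorem 6.1]. For large $k\le p/2$, apply Theorem 5.1 with $m=2k$.

Otherwise put $w=\lfloor2k/p\rfloor$. Let $S$ consist of $w$ horizontal lines, $w$ vertical lines, and $S_q$ with $m=30k$. Suppose $|T|\le k$ and $0\ne G\in\mathcal V(T)$ vanishes on these lines. Its top part is divisible by $x^wy^w$, so Lemma 4.1(iii) gives
$$\deg G\le k/(w+1)+w<2p/3.$$
Hence $G$ has at least $p^2/3$ nonzero values.

Take $\mathcal F$ with $\epsilon=1$. By Lemma 3.3, such a $G$ vanishes on $S_q$ with probability at most $|\mathcal F|(15e)^{2k}e^{-10k}=o(1)$. Lemma 4.2 proves the first claim.

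If $\operatorname{spark}(S)>p$, then $S$ meets every line by Lemma 3.1. Such a set has at least $2p-1$ points [19], [20]. ∎

## VI. A Threshold for Admissible Spaces

Given a space $V$ of functions on $\Omega$, let $\operatorname{cl}(A)$ be the common zero set of $V[A]$. Put
$$\operatorname{rk}(A\mid S)=\dim V[S]-\dim V[S\cup A].$$
These are the usual closure and relative rank of the evaluation functionals.

**Lemma 6.1:** Let $\tau\le1/4$. Suppose $A_1,\dots,A_L$ are disjoint and each lies in $\operatorname{cl}(S_\tau)$ with probability at least $\gamma$. The probability that none lies in $\operatorname{cl}(S_{2\tau})$ is at most $3\gamma^{-1}(\tau L)^{-1/4}$.

*Proof:* Let $Z(S)$ be the fraction of the $A_i$ lying in $\operatorname{cl}(S)$, and let $\varphi(t)=EZ(S_t)$. Choose $t\in[\tau,2\tau]$ with $\varphi'(t)\le1/\tau$. Put $\Delta_\xi=Z(S_t\cup\{\xi\})-Z(S_t)$ and $\Delta=\max_\xi\Delta_\xi$.

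A point attaining the maximum adds at least $L\Delta$ points to the closure. Adding any one of those points instead produces the same closure. Hence $L\Delta^2\le\sum_\xi\Delta_\xi$. Since $E\sum_\xi\Delta_\xi=(1-t)\varphi'(t)$, we get $E\Delta\le(\tau L)^{-1/2}$.

Expose the points one at a time, and let $Q_i$ be the conditional expectation of $\Delta$ after $i$ steps. The $i$-th increment of the Doob martingale of $Z$ has conditional variance $t(1-t)D_i^2$. Here $D_i$ is the conditional mean effect on $Z$ of including the $i$-th point, so
$$0\le(1-t)D_i\le Q_{i-1},\qquad \sum_iED_i=\varphi'(t).$$
Stop when $Q_i$ first exceeds $\theta$. This happens with probability at most $E\Delta/\theta$, and the stopped martingale has variance at most $t\theta\varphi'(t)\le2\theta$. Therefore
$$\Pr[Z(S_t)=0]\le(\tau L)^{-1/2}/\theta+2\theta/\gamma^2.$$
Take $\theta=\gamma(\tau L)^{-1/4}$. ∎

**Theorem 6.1:** Fix $0<\epsilon<1$ and suppose $\mu\to\infty$. Then $E\dim V[S_q]=o(m)$, uniformly over admissible $V$ with $\dim V\le(1-\epsilon)m$.

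*Proof:* Let $\psi(t)=\Pr[0\in\operatorname{cl}(S_t\setminus\{0\})]$, a nondecreasing function. Choose $\dim V$ points on which no nonzero element of $V$ vanishes identically. Then $\dim V[S_q]$ is at most the number of them outside $\operatorname{cl}(S_q)$. By translation invariance it suffices to prove $\psi(q)\to1$. Suppose instead that $\psi(q)$ stays bounded away from $1$.

*Step 1: A point of slow growth.* The derivative of $E\dim V[S_t]$ is $-p^2(1-\psi(t))$. So $t(1-\psi(t))\le(1-\epsilon)q$, and $\psi(t)\ge\epsilon/2$ for $t\ge(1-\epsilon/2)q$.

Put $K=4/\epsilon$ and let $t$ maximize $\psi(t)-Kt/q$ on $[(1-\epsilon/2)q,1]$. Then $t\le(1-\epsilon/4)q$ and
$$\psi(t')-\psi(t)\le K(t'-t)/t\qquad(t'\ge t).\tag{VI.1}$$
By Russo's formula, Theorem 3.1 applies to the event defining $\psi(t)$. Let $b,\delta$ be its constants.

Suppose $t$ is bounded below. The theorem then gives a set of at most $b$ points whose states change the conditional probability by $\delta$. One of these points is pivotal with probability bounded below, and so are all $p-1$ of its dilates. Then $\psi'(t)\to\infty$, contrary to (VI.1).

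We may therefore assume $t\to0$. Conditioning on the absence of at most $b+1$ points now changes probabilities by $o(1)$. Thus, with probability at least $\delta$, $S_t$ contains a set $B$ satisfying
$$0\notin B,\qquad|B|\le b,\qquad\Pr[0\in\operatorname{cl}(S_t\cup B)]\ge\psi(t)+\delta/2,$$
where the last probability is over a fresh sample. Condition a separate sample on containing such a set, and select one, $\mathbf B$. For every $A$,
$$\Pr[A\subset\mathbf B]\le t^{|A|}/\delta.\tag{VI.2}$$

Put $N=\lceil100(b+2)/\delta\rceil$ and $\tau=\delta t/(16KN)$. Add $N$ independent copies of $S_{2\tau}$ to $S_t$, one after another. The quantity $\operatorname{rk}(\mathbf B\cup\{0\}\mid\cdot)+\operatorname{rk}(\{0\}\mid\cdot)$ is nonincreasing and at most $b+2$. At some step its expectation therefore drops by at most $\delta/100$. Let $S$ be the random set before that step. It is independent of $\mathbf B$ and has these properties:

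(a) Adding an independent set of density at most $2\tau$ changes either of the two ranks with probability at most $\delta/100$.

(b) By (VI.1), $0\in\operatorname{cl}(S\cup\mathbf B)\setminus\operatorname{cl}(S)$ with probability at least $\delta/4$.

*Step 2: The relevant points of $\mathbf B$ are easily spanned.* Let $S'$ be an independent copy of $S_\tau$. Given $S$, call $\xi$ *active* if $\Pr_{S'}[\xi\in\operatorname{cl}(S\cup S')]\ge\alpha$, where $\alpha>0$ is chosen below. A *circuit* is a minimal set whose evaluations on $V[S]$ are dependent. Call $C$ *skew* to $S'$ if $\operatorname{rk}(C\mid S\cup S')=\operatorname{rk}(C\mid S)$. Subsets of a skew set are skew.

Let $\mathcal C$ be the family of circuits of size between $2$ and $b+1$ that contain an inactive point. We claim that for every $S$,
$$\sum_{C\in\mathcal C}\tau^{|C|}\Pr_{S'}[C\text{ is skew to }S']\le\alpha\tau p^2.\tag{VI.3}$$
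The left side is at most the expected number of $C\in\mathcal C$ that lie in $S'$ and are skew to $S'\setminus C$. Such circuits are disjoint, because any linear relation on $S'$ splits into relations on $C$ and on $S'\setminus C$. Each contains an inactive $\xi\in S'$ with $\xi\in\operatorname{cl}(S\cup(S'\setminus\{\xi\}))$. The expected number of such points is at most $\alpha\tau p^2$, proving (VI.3).

On the event in (b), choose a circuit $C$ with $0\in C\subset\mathbf B\cup\{0\}$. By (VI.2), translation invariance and (VI.3), the probability that $C$ belongs to $\mathcal C$ and is skew to $S'$ is at most
$$\frac1\delta\,E\sum_{0\in C\in\mathcal C}t^{|C|-1}\Pr_{S'}[C\text{ is skew to }S']\le\frac{(b+1)\alpha}{\delta}\left(\frac t\tau\right)^b.$$
As $t/\tau$ is constant, we can fix $\alpha$ to make this at most $\delta/100$. By (a), $C$ fails to be skew with probability at most $\delta/100$.

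Call $B$ *good* for $S$ if $0\notin\operatorname{cl}(S)$, but $0$ lies in the closure of $S$ together with the active points of $B$. We have shown that $\mathbf B$ is good with probability at least $\delta/5$. So the same holds for some fixed $B$ with $0\notin B$ and $|B|\le b$.

*Step 3: Dilation.* Each dilate of $B$ is good with the same probability, and we can choose $L\ge(p-1)/b^2$ disjoint dilates. With probability at least $\delta/10$, at least $\delta L/10$ of them are good. Fix such an $S$.

By Harris's inequality, the active part of each good dilate lies in $\operatorname{cl}(S\cup S')$ with probability at least $\alpha^b$. Also $\tau L\to\infty$, since $\mu\to\infty$. Apply Lemma 6.1 to $V[S]$. Adding an independent set of density $2\tau$ whp brings one of these active parts into the closure, and with it the point $0$. This has total probability at least $\delta/10-o(1)$, contradicting (a). ∎

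**Corollary 6.1:** Under the hypotheses of Theorem 6.1, fix $\zeta>0$. For large $p$, the probability that $V[S_q]$ contains a function with at least $\zeta p^2$ nonzero values is at most $e^{-cm}$, where $c=c(\epsilon,\zeta)>0$.

*Proof:* Couple $S_q$ to contain independent sets $S'$ and $S''$ of densities $(1-\epsilon/2)q$ and $\epsilon q/2$. Theorem 6.1 gives $E\dim V[S']=o(m)$. The Doob martingale of this dimension has increments at most $1$ and conditional variances at most $q$. By Freedman's inequality, for fixed $\eta>0$ we have $\dim V[S']\le\eta m$ except with probability exponentially small in $m$.

Now apply Lemma 3.3 to $V[S']$ and $S''$. It gives the bound $(e/\eta)^{\eta m}e^{-\epsilon\zeta m/2}$, which is exponentially small when $\eta$ is small enough. ∎

## VII. Spark with Many Samples

It remains to exclude polynomials of small support. In the next two lemmas, $a\ge0$ is an integer and $0\ne G\in\mathcal P$ has degree at most $p-2+a$. We let $Y$ be its support, and $P$ a nonzero polynomial of least degree $d$ vanishing on $Y$.

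**Lemma 7.1:** We have $d\le\sqrt{2|Y|}$ and $|Y|\ge d(p-a-2d)$. If $a+3d<p/2$, then $P$ is a product of $d$ distinct linear factors.

*Proof:* Minimality gives $d(d+1)/2\le|Y|$ and shows that $P$ is squarefree. We may assume $p-a-2d>0$. Write $P=P_1P_2$ with $P_1$ irreducible of degree $r$. The set $Y_1=\{\xi\in Y:P_2(\xi)\ne0\}$ is nonempty by minimality. Put $j=p-a-d+1$.

Suppose a polynomial of degree at most $j$, not divisible by $P_1$, vanishes on $Y_1$. By the fact recalled after Theorem 3.2, some $Q$ of degree at most $r+j-2$ is nonzero at exactly one point of $Y_1$. Then $\sum_\Omega GP_2Q\ne0$. This is impossible, since a polynomial of degree at most $2p-3$ sums to zero on $\Omega$. Therefore
$$|Y_1|\ge\binom{j+2}2-\binom{j-r+2}2\ge r(p-a-2d).$$
The sets $Y_1$ for different factors are disjoint, which gives the bound on $|Y|$. If $a+3d<p/2$, the displayed inequality contradicts Theorem 3.2 unless $r=1$. ∎

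A point of one line in a collection is *private* if it lies on no other line of the collection.

**Lemma 7.2:** Suppose $P$ defines $d$ distinct lines. Let $g$ be a nonzero form of degree $s$ with
$$\max\{a,\deg g(\partial)G\}+(s+1)d<p.$$
For one of the lines $\ell$, let $\kappa(\ell)$ be the multiplicity in $g(\partial)$ of the derivative along $\ell$. Then $G$ vanishes at fewer than $\kappa(\ell)$ private points of $\ell$. In particular $\kappa(\ell)\ge1$.

*Proof:* Choose affine coordinates in which $\ell$ is $y=0$, and write $P=yP_2$. Since $PG$ vanishes on $\Omega$,
$$PG=(x^p-x)Q_1+(y^p-y)Q_2,\qquad\deg Q_i\le a+d-2.\tag{VII.1}$$
Put $Q_0=xQ_1+yQ_2$ and $N_i=P^{s+1}g(\partial)(Q_i/P)$. These $N_i$ are polynomials of degree less than $p$. The $p$-th powers commute with differentiation, so
$$x^pN_1+y^pN_2=P^{s+1}g(\partial)G+N_0.$$
The right side has degree less than $p$, and the two terms on the left share no monomial. Hence $N_2=0$.

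Expand $Q_2/P=\rho(x)/y+\cdots$ in powers of $y$, where $\rho=Q_2(x,0)/P_2(x,0)$. With $\kappa=\kappa(\ell)$, the coefficient of $y^{-1-s+\kappa}$ in $g(\partial)(Q_2/P)$ is a nonzero multiple of $\rho^{(\kappa)}$. So $\rho^{(\kappa)}=0$.

A pole of $\rho$ has order less than $d$. It would survive $\kappa$ differentiations, because $d+s<p$. Thus $\rho$ is a polynomial. Its degree is less than $p$, and hence less than $\kappa$.

Differentiating (VII.1) in $y$ shows that $G(x,0)=-\rho(x)$ at the private points of $\ell$. At least one of these belongs to $Y$, by minimality of $P$. So $\rho\ne0$, and the result follows. ∎

**Theorem 7.1:** Let $p$ be prime, $m\le p^2$ and $m\to\infty$. Then whp
$$\operatorname{spark}(S_q)=(1+o(1))\,p\left(\lambda(S_q)+1-e^{-m/p}\right).$$

*Proof:* Write $\lambda=\lambda(S_q)$. If $\mu\le1.9\log p$, then $\lambda=0$ whp. In that case the result follows from Theorem 5.1, Lemma 3.1 and the monotonicity of spark in $S$. So assume $\mu>1.9\log p$. By Lemma 3.1 only the lower bound remains.

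Fix small $\epsilon,\beta>0$. Let $\sigma$ be the largest integer with $p^2F(\sigma-2)\le\beta$. Then $1\le\sigma\le\mu+2$.

*Step 1: Whp $\lambda\le(1+\epsilon)\sigma$.* If $\sigma\ge(1-\epsilon/2)\mu$, this follows from $\lambda\le|S_q|/p$. Otherwise $p^2F(\sigma-1)>\beta$ and Chernoff's bound give $\mu=O(\log p)$. Put $i_1=\lfloor(1+\epsilon/2)\sigma\rfloor\le(1-\epsilon^2/4)\mu$. Comparing successive binomial probabilities gives $F(i)\ge(\mu/i_1)F(i-1)$ for $1\le i\le i_1$. Thus
$$p^2F(i_1)\ge\beta(\mu/i_1)^{i_1-\sigma+1}\to\infty,$$
whether $\sigma$ is bounded or tends to infinity. Lemma 3.2 applies.

*Step 2: Reduction to small supports.* It now suffices to show that the spark exceeds
$$k^*=(1-2\epsilon)\,p\,(\min(\lambda,\sigma)+1)$$
with probability at least $1-8\beta-o(1)$. If it does not, Lemma 4.2 gives a set $T$ with $|T|\le k^*$ and a nonzero $G\in\mathcal V(T)[S_q]$.

Take $\mathcal F$ from Lemma 4.3 with $k=\lfloor(1-2\epsilon)p(\sigma+1)\rfloor$. Its members have dimension at most $pz$, where
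$$z=(1-\epsilon)(\sigma+1)\le(1-\epsilon/2)\mu.$$
Also $\log|\mathcal F|=O(\sqrt m\log^2p)$. By Lemma 4.1(iii), $\deg G\le p-2+a$ with $a=\lfloor k/p\rfloor\le z$.

Define $Y,P,d$ as above. Corollary 6.1, a union bound over $\mathcal F$, and Lemma 7.1 show that for any fixed $\theta>0$, whp every such $G$ has $d\le\theta p$. We choose $\theta$ small in terms of $\epsilon$ and, when it is positive, $\lim q$. There are three cases, each with a cutoff $d_0$:

(A) $\mu\le p^{0.4}$, with $d_0=p^{0.55}$;

(B) $\mu>p^{0.4}$ and $q\to0$, with $d_0=p^{0.35}$;

(C) $\lim q>0$, with $d_0=\theta p$.

In (A) and (B) we have $a=o(p)$, so Lemma 7.1 places $Y$ in a union $C$ of $d$ lines.

*Step 3: $d>d_0$ in (A) and (B).* Fix $C$ and $V\in\mathcal F$. Choose a set $B$ of $\dim V$ points with $V[B]=0$. Some translate of $B$ meets $C$ in at most $|B||C|/p^2\le dz$ points. Hence the elements of $V$ supported in $C$ form a space of dimension at most $dz$.

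Lemma 7.1 gives $|Y|\ge(1-3\theta)dp$. By Lemma 3.3, the probability that a suitable $G$ exists for this $C$ and $V$ is at most
$$e^{-d(H(z)-3\theta\mu)},\qquad H(z)=\mu-z-z\log(\mu/z).$$
Here $H(z)\ge c\mu$, with $c=\epsilon^2/8$.

We also have $H(z)\ge1.8\log p$. This is clear if $\mu/\log p\to\infty$. If $\sigma$ is bounded, it follows from $H(z)\sim\mu$. In the remaining case, $\mu=O(\log p)$ and $\sigma\to\infty$, so $z\le\sigma-2$. Stirling's formula then gives
$$H(z)\ge H(\sigma-2)\ge-\log F(\sigma-2)-O(\log\mu)\ge(2-o(1))\log p.$$

The number of choices of $C$ is $\binom{p^2+p}{d}$. This is at most $p^{1.5d}$ in (A) and $p^{3d}$ in (B), and hence at most $e^{5dH(z)/6}$ in both. With $3\theta\le c/12$, the total probability is at most
$$|\mathcal F|\sum_{d>d_0}e^{-cd\mu/12}.$$
This tends to zero because $d_0\mu\ge p^{0.05}\sqrt m$.

*Step 4: $d\le d_0$ in (B) and (C).* Here $2d\le\epsilon\mu/4$, so Lemma 7.1 gives $|Y|\ge d(p-(1-\epsilon/4)\mu)$. The zero set of $P$ has at most $dp$ points. Extend each such zero set, in a fixed way, to exactly $dp$ points. The extended set contains $Y$, so it has at most $(1-\epsilon/4)d\mu$ samples. For a fixed set this has probability at most $e^{-\epsilon^2d\mu/32}$.

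Polynomials of degree at most $d$ form a space of dimension at most $3d^2$. So the zero set of $P$ is the closure, with respect to this space, of at most $3d^2$ points. There are therefore at most $(p/d)^{6d^2}$ such zero sets. Our choices ensure $6d\log(p/d)\le\epsilon^2\mu/64$, so the sum over $d$ tends to zero.

*Step 5: $d\le d_0$ in (A).* Apply Lemma 4.1 to $\mathcal V(T)$. As $s_0\le\sqrt{2k}=o(p)$, some $j=(1-\epsilon+o(1))p$ has $h_j=h_{j+1}$. Put $s=h_j$. Monotonicity gives $s(j-s_0)\le k^*$, so the integer $s$ satisfies
$$s\le\min(\lambda,\sigma).$$
Lemma 4.1(ii) supplies a form $g$ of degree $s$ with $\deg g(\partial)G<j$. Since $(s+1)d=O(p^{0.95})$, Lemma 7.2 applies.

If the lines of $C$ are all parallel, every point on them is private. Each line then has fewer than $s\le\lambda$ samples, which is impossible.

Otherwise at least two directions have positive multiplicity in $g$, so every $\kappa(\ell)\le s-1$. Each line therefore has at most $\sigma-2$ samples among its private points. The sets of private points are disjoint, and each has at least $p-d$ elements. For fixed $C$, the probability is thus at most
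$$\left((1-q)^{-d}F(\sigma-2)\right)^d\le(2\beta/p^2)^d.$$
Summing over $C$ and $d$ gives at most $\sum_{d\ge1}(4\beta)^d\le8\beta$.

This proves the claim of Step 2. Since $\epsilon$ and $\beta$ were arbitrary, the theorem follows. ∎

**Corollary 7.1:** Under the hypotheses of Theorem 7.1, $\operatorname{spark}(S_q)/m\to1$ in probability if and only if
$$\min\{m/p,\ (p\log p)/m\}\to0.$$

*Proof:* If $\mu\to0$, use Theorem 5.1. If $\mu/\log p\to\infty$, Chernoff's bound gives $\lambda\sim\mu$ whp, and Theorem 7.1 applies.

If $\mu$ has a finite positive limit, the ratio is asymptotic to $(1-e^{-\mu})/\mu$, which stays below $1$. Finally, suppose $\mu\to\infty$ and $\mu=O(\log p)$. Stirling's formula gives $F((1-\epsilon)\mu)\ge1/p$ for some fixed $\epsilon>0$. By Lemmas 3.1 and 3.2, the ratio is whp at most $1-\epsilon+o(1)$. ∎

## VIII. Conclusion

On a grid of prime side, the spark of a large random sampling pattern is determined to first order by its size and its least sampled line. The loss of spark found in [1] for lines and grids is asymptotically absent from random patterns, except when the number of samples lies between the orders $p$ and $p\log p$. Suitable patterns achieve spark proportional to their size in every range, although spark greater than $p$ always costs at least $2p-1$ samples.

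These results concern uniqueness. They give neither stability under noise nor an efficient recovery algorithm, and the patterns of Theorem 5.2 are not explicit. The proofs also use primality, and do not decide whether $O(k)$ samples suffice when the side is a power of two.
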